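\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{When does happiness come in pairs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\it homo-felix} model of Princepe {\it et al.}, individuals choose how much to care, positively or negatively, for the happiness of their neighbors. We ask when the resulting feedback loops can involve more than two people. We hold payoffs fixed and consider undirected networks, with a cost of caring that treats all neighbors and both signs alike, and that allows all care to go to one neighbor. The answer depends on one number $\rho$, which measures how far an individual may divide her care. For almost all statuses, a random walk that follows equilibrium care closes $N$ loops of three or more people with probability at most $\rho^N$, and $\rho$ cannot be replaced by any number below $\rho^3$. When $\rho=0$, a greedy rule assembles the equilibrium of any society exactly from two-person equilibria, even in the presence of spite. For linear and concave power costs this takes $O(m\log m)$ operations on $m$ edges, however strong the feedback. In general, repeating the rule converges at rate $\rho$. When $\rho>0$, as for every strictly convex power cost, societies reproduce to any accuracy the values of all deterministic turn-based zero-sum games with a suitable discount factor. Mixing the two kinds of social preferences of the original model does so exactly, chance moves included.
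\end{abstract}

\begin{quote}
[\ldots] it would seem actually impossible to be a great friend to many people.

\rightline{[Aristotle, Nicomachean Ethics IX, 10]}
\end{quote}

Princepe, Mazzarisi, Ak\c{c}ay, Levin and Marsili~\cite{felix} describe a population in which each person's happiness is the sum of a material part, a status and a weighted sum of the happiness of her neighbors. She chooses the weights herself, at a cost. A change in her happiness reaches those who care about her, then those who care about them, and may come back to her. These feedback loops are the central object of the theory. Ref.~\cite{felix} works them out for two people and for fully connected populations, and observes that they could in principle span a whole network.

Do they? The loops are built by the individuals, and it is not clear which ones they are willing to build. If only loops of two people form, one may hope that the two-person theory already contains the $n$-person theory. If long loops form, one would like to know how strong they can be and what they can do.

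We answer these questions at fixed payoffs, when acquaintance is mutual and everybody follows the same impartial rule of care, in the sense of Section~\ref{sec:def}. The total strength of care $\bar p$ turns out not to be the relevant parameter. Arbitrarily strong care for a single neighbor creates only loops of two. What matters is a number $\rho\le\bar p$, defined in Eq.~\eqref{rho}, that measures the care given to neighbors other than the main one.

For $\rho=0$, which includes the linear cost of Ref.~\cite{felix}, we find the following principle. Let each pair of acquaintances reach its equilibrium in isolation, and take the pair with the largest sum of absolute happiness levels. These two people have exactly the same happiness in the whole society. Everybody else can then be placed in the same way, one or two at a time. For $\rho>0$ the procedure becomes an iteration whose worst-case contraction constant is exactly $\rho$. The same number bounds the weight of long loops for almost all statuses, and this bound is sharp up to a factor of three in the exponent. As soon as $\rho>0$, long loops can be arranged to approximate the values of any deterministic turn-based zero-sum game, at a discount factor set by the rule.

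We first review related work and fix the definitions. We then prove the general results and apply them to specific costs, and to the generalized social preferences of Ref.~\cite{felix}.

\section{Earlier work on interdependent happiness}

Linear systems of interdependent utilities were analyzed by Bergstrom~\cite{bergstrom}. Ray and Vohra~\cite{ray} and Heifetz, Minelli and Polemarchakis~\cite{heifetz} study games in which utility depends on one's own action and on the utilities of others, and give conditions for equilibria to be Pareto optimal. The choice of attitudes at fixed payoffs is a game of this kind. For the linear cost, Ref.~\cite{felix} already notes that an individual attends to at most one neighbor, and writes the corresponding fixed point equation.

That equation belongs to the family introduced by Shapley~\cite{shapley} for discounted zero-sum games. Iterating it converges at rate $\bar p$, which is slow precisely when feedback is strong. General algorithms have recently improved a great deal. There is a quasipolynomial algorithm for turn-based stochastic games~\cite{openai}, an algorithm for deterministic discounted games with a polynomial number of operations for all discount factors~\cite[Theorem~2]{lu}, and a polynomial approximation algorithm for concurrent games~\cite{concurrent}. Our embeddings of games are therefore statements about what a society can express, and not claims of intractability. We know of no general algorithm that is near-linear uniformly in the discount factor, as ours is for the linear cost.

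The closest precedent is the work of Berwanger and Serre~\cite{berwanger}. They show that parity games on undirected graphs can be solved in linear time if the players alternate, and are as hard as general parity games otherwise. Bidding games also simplify on undirected graphs~\cite{lazarus}. Here the values are real and discounted, and which individuals reverse the sign of the feedback is decided in equilibrium.

We use several familiar ideas. Settling nodes in order comes from Dijkstra~\cite{dijkstra}, although spite destroys the monotonicity on which his argument rests. Ranking edges by a common score is the basis of greedy and stable matching~\cite{preis,abraham}. The reason why undivided care has no long cycles is the one that applies to nearest-neighbor graphs~\cite{eppstein}. Solving part of the feedback exactly in order to lower an effective discount factor is a standard device in dynamic programming~\cite{porteus}. To our knowledge, Propositions~\ref{pairs}--\ref{universal} and~\ref{mixed} are new.

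\section{Divided care: definitions}
\label{sec:def}

A set $\mathcal N$ of $n$ individuals occupies an undirected simple graph with $m$ edges and no isolated nodes. Individual $i$ has a set $\partial_i$ of $k_i$ neighbors, a status $h_i\in\mathbb R$ and a payoff $\pi_i\ge0$. Following Ref.~\cite{felix}, happiness is the solution of
\begin{equation}
u_i=[1-q_i(p_i)]\pi_i+\sum_{j\in\partial_i}p_{i,j}u_j+h_i .
\label{happiness}
\end{equation}
The {\it attitude} $p_i=(p_{i,j})_{j\in\partial_i}$ belongs to a compact set $K_i$, on which $\|p_i\|_1\le\bar p$ for a fixed $\bar p\in(0,1)$. The cost $q_i:K_i\to[0,1]$ is continuous, with $0\in K_i$ and $q_i(0)=0$. Negative weights describe spite. We write $\hat P=(p_{i,j})$ and $\hat B=(b_{i,j})=(1-\hat P)^{-1}$, and we call $|u_i|$ the {\it intensity} of $i$.

An {\it equilibrium} is a matrix $\hat P$ in which each $p_i$ is a global maximizer of $u_i$, given the attitudes of the others. Payoffs are held fixed while attitudes vary, as in the gradient of Ref.~\cite{felix}. Our results thus apply to each strategy profile of the underlying game. The {\it response} of $i$ is
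\begin{equation}
R_i(u)=\max_{p\in K_i}\Big\{[1-q_i(p)]\pi_i+\sum_{j\in\partial_i}p_ju_j\Big\}.
\label{response}
\end{equation}

An {\it impartial rule of care} gives the same set $K$ and cost $q$ to all individuals with the same number $k$ of neighbors, subject to two conditions:
\begin{itemize}
\item $K$ and $q$ are invariant under permutations and sign changes of the coordinates;
\item $K$ contains the {\it single-minded} attitudes, which put weight $\pm\bar p$ on one neighbor.
\end{itemize}
The selective preferences of Ref.~\cite{felix} are the rule $K=\{\|p\|_1\le\bar p\}$ with $q(p)=\|p\|_1/\bar p$.

Under an impartial rule, we write $R(x;\pi)$ for the response of an individual with payoff $\pi$ whose neighbors have happiness $x\in\mathbb R^k$. It depends only on the unordered intensities $|x_j|$. Also $R(x;0)=\bar p\|x\|_\infty$, and $R(x;\pi)=\pi R(x/\pi;1)$ for $\pi>0$. Call an attitude {\it strict} if it is the only maximizer in $R(x;1)$ for some $k$ and $x$. The {\it dispersion} of the rule is
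\begin{equation}
\rho=\sup_{p\ \rm strict}\ \frac{\|p\|_1-\|p\|_\infty}{1-\|p\|_\infty}\ \in[0,\bar p].
\label{rho}
\end{equation}
It is determined by the choice problem of one individual, without reference to a network.

To measure feedback loops, recall that $\hat B=1+\hat P+\hat P^2+\cdots$ is a sum over paths. The absolute weights of these paths define the {\it walk of care}, which moves from $i$ to $j$ with probability $|p_{i,j}|$ and stops with probability $1-\|p_i\|_1$. We erase its loops in the order in which they close~\cite{lawler}. An erased loop is a {\it couple} if it has two steps, and it is {\it long} otherwise. Let $L$ be the number of long loops erased before the walk stops.

\section{General results}

We start with a standard contraction argument, which does not require impartiality.

\begin{proposition}
\label{unique}
Equilibria exist, and they all give the same happiness. This is the unique solution of
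\begin{equation}
u=h+R(u),
\label{fixed}
\end{equation}
and the equilibria are the choices of maximizers in Eq.~\eqref{response} at this $u$. For every vector $z$,
\begin{equation}
\|z-u\|_\infty\le\frac{\|z-h-R(z)\|_\infty}{1-\bar p}.
\label{residual}
\end{equation}
\end{proposition}

\begin{proof}
Each $R_i$ is $\bar p$-Lipschitz in the maximum norm. This gives a unique solution of Eq.~\eqref{fixed}, and the bound~\eqref{residual}.

Let $i$ alone change her attitude, turning $(\hat P,u)$ into $(\hat P',u')$. Then $(1-\hat P')(u'-u)=\Delta e_i$, where $e_i$ is the $i$-th unit vector and $\Delta$ is the change of the expression in braces in Eq.~\eqref{response}, at the old $u$. If $\Delta=0$ then $u'=u$. Otherwise $u'\ne u$. Since $|u'_j-u_j|\le\bar p\|u'-u\|_\infty$ for $j\ne i$, the norm is attained at $i$, and row $i$ shows that $u'_i-u_i$ has the sign of $\Delta$.

So $\hat P$ is an equilibrium exactly when every $p_i$ is a maximizer at the happiness that $\hat P$ generates. That happiness then solves Eq.~\eqref{fixed}. Conversely, any choice of maximizers at the solution of Eq.~\eqref{fixed} generates that solution.
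\end{proof}

Consider now individuals who react only to their most intense neighbor:
\begin{equation}
u_i=g_i(y_i),\qquad y_i=\max_{j\in\partial_i}|u_j| .
\label{single}
\end{equation}
The functions $g_i:[0,\infty)\to\mathbb R$ are $\bar p$-Lipschitz and otherwise arbitrary, so the solution $u$ is unique.

Suppose that $u$ is already known on a proper subset $\mathcal D$ of $\mathcal N$, possibly empty, whose members we call {\it settled}. For an edge $\{i,j\}$ not contained in $\mathcal D$, define the {\it pair solution} $(\tilde u_i,\tilde u_j)$ by
\[
\tilde u_i=\begin{cases}g_i(|\tilde u_j|)& i\notin\mathcal D\\ u_i& i\in\mathcal D\end{cases}
\qquad\qquad
\tilde u_j=\begin{cases}g_j(|\tilde u_i|)& j\notin\mathcal D\\ u_j& j\in\mathcal D.\end{cases}
\]
It is unique by contraction, and it ignores the rest of the network. The {\it score} of the edge is $|\tilde u_i|+|\tilde u_j|$.

\begin{proposition}
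\label{pairs}
The most intense pair is unaffected by the rest of society. On every edge of maximal score, the pair solution coincides with the solution of Eq.~\eqref{single}.
\end{proposition}

\begin{proof}
Put $x_i=|u_i|$ and $f_i=|g_i|$. Since $f_i$ is $\bar p$-Lipschitz, the function $F_i(y)=y+f_i(y)$ is strictly increasing. Let
\[
M=\max_{i\notin\mathcal D}F_i(y_i)=\max_{i\notin\mathcal D}\,(x_i+y_i).
\]

We first find an edge of score $M$. Take $i\notin\mathcal D$ attaining the maximum, and $j\in\partial_i$ with $x_j=y_i$. If $j\notin\mathcal D$, then $x_j+y_j\le M=x_i+x_j$. Also $y_j\ge x_i$, because $i\in\partial_j$, so $y_j=x_i$. Whether or not $j$ is settled, $(u_i,u_j)$ is therefore the pair solution of this edge, and its score is $M$.

Now take any edge $\{i,j\}$ with $i\notin\mathcal D$ and score at least $M$. Let $\xi_i,\xi_j$ be the intensities in its pair solution. Then $F_i(\xi_j)=\xi_i+\xi_j\ge M\ge F_i(y_i)$, so
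\begin{equation}
\xi_j\ge y_i\ge x_j .
\label{sandwich}
\end{equation}
If $j\in\mathcal D$, then $\xi_j=x_j$. Hence $\xi_j=y_i$ and $\tilde u_i=u_i$. If $j\notin\mathcal D$, Eq.~\eqref{sandwich} also holds with $i$ and $j$ exchanged, and
\[
0\le\xi_i-x_i=f_i(\xi_j)-f_i(y_i)\le\bar p\,(\xi_j-y_i)\le\bar p\,(\xi_j-x_j).
\]
Likewise $0\le\xi_j-x_j\le\bar p\,(\xi_i-x_i)$. Both differences vanish because $\bar p<1$. Thus $\xi_j=y_i$ and $\xi_i=y_j$, which gives $\tilde u_i=u_i$ and $\tilde u_j=u_j$.
\end{proof}

Start from $\mathcal D=\emptyset$ and repeatedly settle the endpoints of an edge of maximal score. We call this procedure a {\it sweep}. By Proposition~\ref{pairs}, it solves Eq.~\eqref{single} exactly. Each edge is scored at the start, and at most once more, when its first endpoint is settled. With the scores kept in a heap, a sweep uses at most $2m$ pair solutions and $O(m\log m)$ other operations, whatever the value of $\bar p$.

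Sweeps can be used for any impartial rule. Given an estimate $z$ of the equilibrium, let $z_{i,1}\ge\dots\ge z_{i,k_i}$ be the numbers $|z_j|$, $j\in\partial_i$, in decreasing order. Freeze all but the first, and set
\begin{equation}
g_i^z(y)=h_i+R\big(y,\min\{y,z_{i,2}\},\dots,\min\{y,z_{i,k_i}\};\pi_i\big).
\label{frozen}
\end{equation}
These functions are $\bar p$-Lipschitz. Let $\Phi(z)$ be the result of a sweep with $g_i=g_i^z$.

\begin{proposition}
\label{sweeps}
Sweeps converge at a rate set by the dispersion of care. Under an impartial rule, the equilibrium happiness $u$ satisfies $\Phi(u)=u$, and for all $z,z'$
\begin{equation}
\|\Phi(z)-\Phi(z')\|_\infty\le\rho\,\|z-z'\|_\infty .
\label{contraction}
\end{equation}
In particular, one sweep gives the exact equilibrium if $\rho=0$. No constant smaller than $\rho$ is valid for all societies that follow the rule.
\end{proposition}

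The proof uses two facts that are established in Appendix~\ref{app:facts}. First, for each $k$ there is a compact set $O\subseteq K$ of non-negative attitudes, all with $\sum_{j\ge2}p_j\le\rho(1-p_1)$, such that
\begin{equation}
R(x;\pi)=\max_{p\in O}\{[1-q(p)]\pi+p\cdot x\}\qquad\text{for }x_1\ge\dots\ge x_k\ge0,\ \pi\ge0 .
\label{sorted}
\end{equation}
Second, let $0<\rho'<\rho$. There are $k\ge2$ and a point $\lambda$, with $\lambda_1>\dots>\lambda_k>0$, at which the maximizer $w$ in $R(\lambda;1)$ is unique and non-negative, and satisfies
\begin{equation}
\frac{W}{1-w_1}>\rho',\qquad R(\lambda+z;1)=R(\lambda;1)+w\cdot z+O(\|z\|_\infty^2),
\label{witness}
\end{equation}
where $W=\sum_{j\ge2}w_j$.

\begin{proof}
For $z=u$ and $y=\max_{j\in\partial_i}|u_j|$, the arguments of $R$ in Eq.~\eqref{frozen} are the intensities of the neighbors of $i$. So $u$ solves Eq.~\eqref{single} with $g_i=g_i^u$, and $\Phi(u)=u$.

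Let $D=\|\Phi(z)-\Phi(z')\|_\infty$ and $E=\|z-z'\|_\infty$, and consider an individual at which $D$ is attained. Between the two sweeps, her first argument in Eq.~\eqref{frozen} changes by at most $D$. The others change by at most $\max\{D,E\}$, because order statistics are $1$-Lipschitz. Both lists of arguments are in decreasing order. By Eq.~\eqref{sorted}, for some $p\in O$,
\[
D\le p_1D+\rho(1-p_1)\max\{D,E\}.
\]
Hence $D\le\rho\max\{D,E\}$, and $D\le\rho E$ because $\rho<1$.

For sharpness, take $\lambda$ and $w$ from Eq.~\eqref{witness}. Join two individuals of payoff $1$, and attach to each of them $k-1$ leaves of payoff $0$. Give the two happiness $\lambda_1$, and give the leaves of each happiness $\lambda_2,\dots,\lambda_k$. This vector $u$ is the equilibrium for the statuses $h=u-R(u)$. Let $z$ be obtained by adding a small $\epsilon>0$ to all the leaves. By symmetry, $\Phi(z)$ gives the two central individuals the same happiness $\lambda_1+\eta$, and $|\eta|\le\epsilon$ by Eq.~\eqref{contraction}. For small $\epsilon$, each remains the most intense neighbor of the other, and the arguments in Eq.~\eqref{frozen} are $\lambda_1+\eta,\lambda_2+\epsilon,\dots,\lambda_k+\epsilon$. So $\eta=w_1\eta+W\epsilon+O(\epsilon^2)$, and $\eta/\epsilon\to W/(1-w_1)>\rho'$.
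\end{proof}

The same number controls the loops themselves.

\begin{proposition}
\label{loops}
Long loops are limited by the dispersion of care. Fix an impartial rule.
\begin{itemize}
\item[i)] For every network and all payoffs, and for Lebesgue almost every $h$, the equilibrium is unique and its walk of care satisfies
\begin{equation}
{\rm Prob}\{L\ge N\}\le\rho^N\qquad\text{for all }N\ge1,
\label{loopbound}
\end{equation}
from every starting point. For the remaining $h$, at least one equilibrium satisfies this bound.
\item[ii)] If $0<\rho'<\rho$, there are a network, payoffs, a starting point and a non-empty open set of statuses for which every equilibrium has ${\rm Prob}\{L\ge N\}\ge(\rho')^{3N}$ for all $N\ge1$.
\end{itemize}
\end{proposition}

\begin{proof}
{\it i)} Let $Z$ be the set of vectors $u$ at which two individuals have equal intensity, or some $R_i$ is not differentiable. It has measure zero, since each $R_i$ is convex. So does its image under the Lipschitz map $u\mapsto u-R(u)$. For $h$ outside this image, the equilibrium happiness lies outside $Z$. Every maximizer in Eq.~\eqref{response} is a subgradient of $R_i$, so the equilibrium is then unique.

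Call the most intense neighbor of $i$ her {\it focus}. She puts her largest absolute weight on the focus, since otherwise exchanging two weights and adjusting their signs would raise her response. Her attitude is strict if $\pi_i>0$ and single-minded if $\pi_i=0$. In both cases, her total absolute weight on the other neighbors is at most $\rho(1-\|p_i\|_\infty)$.

Call a step of the walk {\it stray} if it does not go to the focus. Every long loop contains a stray step. Otherwise its nodes $i_1,\dots,i_l$, indexed cyclically, would satisfy $|u_{i_{a+1}}|>|u_{i_{a-1}}|$ for all $a$, because $i_{a-1}$ and $i_{a+1}$ are distinct neighbors of $i_a$. Summing over $a$ gives a contradiction. Different erased loops use different steps, so $L$ is at most the number of stray steps.

Let $Q$ be the largest probability, over starting points, of ever making a stray step. At a starting point $i$ that attains it,
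\[
Q\le\rho(1-\|p_i\|_\infty)+\|p_i\|_\infty Q .
\]
Hence $Q\le\rho$, and the strong Markov property gives Eq.~\eqref{loopbound}.

For an exceptional $h$, take non-exceptional statuses converging to $h$, and a subsequence along which their equilibria converge. The limit is an equilibrium for $h$. It obeys the bound because ${\rm Prob}\{L\ge N\}$ is continuous in $\hat P$, the length of the walk having a uniformly geometric tail.

{\it ii)} Take $\lambda$ and $w$ from Eq.~\eqref{witness}. The society consists of $c$, with payoff $1$, and of $d,a_2,\dots,a_k$, with payoff $0$. Join $c$ to $d$, and join each $a_j$ to both. Set
\[
u_d=\lambda_1,\qquad u_c=\frac{\lambda_1+\lambda_2}{2},\qquad u_{a_j}=\lambda_j,\qquad h=u-R(u).
\]
In equilibrium, $d$ gives weight $\bar p$ to $c$, each $a_j$ gives weight $\bar p$ to $d$, and $c$ has attitude $w$. Starting from $d$, the walk returns along the couple $d\to c\to d$ with probability $\bar pw_1$, and along a triangle with probability $\bar p^2W$. Therefore ${\rm Prob}\{L\ge N\}=\beta^N$, where
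\begin{equation}
\beta=\frac{\bar p^2W}{1-\bar pw_1}.
\label{beta}
\end{equation}

Put $\theta=W/(1-w_1)$ and $e=1-\theta$. Since $w_1+W\le\bar p$, we have $1-\bar p\le(1-w_1)e$. It follows that $\bar p\ge\theta$ and that $1-\bar pw_1\le(1-w_1)(1+w_1e)$. Hence
\begin{equation}
\beta\ge\bar p\,\theta\,\frac{1-(1-w_1)e}{1+w_1e}
\ge\bar p\,\theta\,[1-(1-w_1)e]\,(1-w_1e)\ge\bar p\,\theta^2\ge\theta^3>(\rho')^3 .
\label{cube}
\end{equation}
A small change of $h$ moves $u$ only slightly, by Eq.~\eqref{residual}. It leaves the attitudes of $d$ and of the $a_j$ unchanged, and it keeps all maximizers of $c$ close to $w$. The inequality $\beta>(\rho')^3$ therefore persists on an open set of statuses.
\end{proof}

Leaving aside the exceptional statuses, the worst-case mean number of long loops thus lies between $\rho^3/(1-\rho^3)$ and $\rho/(1-\rho)$. It vanishes exactly when $\rho=0$, and it is of order $1/(1-\rho)$ as $\rho\to1$.

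We next ask what long loops can do. By a {\it game} with discount factor $\beta\in(0,1)$ we mean a finite set of positions $t$, each with a non-empty set of successors, a sign $\sigma_t=\pm1$ and a reward $r_t$. Its values solve
\begin{equation}
v_t=r_t+\sigma_t\beta\mu_t .
\label{game}
\end{equation}
At a {\it choice position}, $\mu_t$ is the largest value of a successor. At a {\it chance position} there are two successors, and $\mu_t$ is the mean of their values. We scale rewards so that $|r_t|\le1-\beta$, which gives $|v_t|\le1$.

This form covers all discounted turn-based zero-sum games with rewards on positions and fair coins. Indeed, let $V_t$ be the values of such a game. Let $o_t=-1$ at the positions of the minimizer and $o_t=1$ elsewhere. For $\tau=\pm1$, the numbers $v_{(t,\tau)}=\tau V_t$ satisfy Eq.~\eqref{game} with reward $\tau r_t$, sign $\tau o_t$ and successors $(t',o_t)$, where $t'$ runs over the successors of $t$.

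\begin{proposition}
\label{universal}
Every impartial rule that divides care can simulate games. If $0<\rho'<\rho$, there are an integer $k$ and a discount factor $\beta>(\rho')^3$ with the following property. For every game with this discount factor and no chance positions, and every $\epsilon\in(0,1)$, some society that follows the rule has $k+1$ individuals per position, among them an individual $d_t$ with
\[
|\sigma_tu_{d_t}-\ell_1-v_t|\le\epsilon
\]
in equilibrium. The offset $\ell_1$ does not depend on the game. The individuals assigned to $t$ have statuses and payoffs of size $O(1/\epsilon)$, which depend on the game only through $r_t$ and $\sigma_t$.
\end{proposition}

The proof is in Appendix~\ref{app:games}. A single-minded individual transmits happiness in one direction, from a more intense neighbor to a less intense one. Since intensity cannot decrease all the way round a loop, such individuals cannot close a long one. An individual who divides her care also transmits in the opposite direction, and one such individual per position is enough.

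\section{Illustrative cases}

\subsection{Linear and concave costs}

Consider the power costs
\begin{equation}
q(p)=\sum_j\left|\frac{p_j}{\bar p}\right|^\alpha,\qquad K=\{p:\ \|p\|_1\le\bar p,\ q(p)\le1\},\qquad \alpha>0 .
\label{power}
\end{equation}
For $\alpha\le1$ we have $q(p)\ge\|p\|_1/\bar p$. The expression in braces in Eq.~\eqref{response} is then at most a convex combination of $\pi_i$ and $\bar p\max_{j\in\partial_i}|u_j|$. These two values are attained by egoism and by a single-minded attitude. No other attitude is strict, so $\rho=0$ and
\begin{equation}
u_i=h_i+\max\Big\{\pi_i,\ \bar p\max_{j\in\partial_i}|u_j|\Big\}.
\label{linear}
\end{equation}
A pair solution is found by trying at most nine combinations of egoistic, prosocial and spiteful attitudes, as in the two-player analysis of Ref.~\cite{felix}. Hence {\it the equilibrium on any undirected network is found exactly in $O(m\log m)$ arithmetic operations and comparisons}, uniformly in $\bar p$, $h$ and $\pi$.

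For almost every $h$, all loops are couples. Two distinct people then influence each other, in the sense that $b_{i,j}b_{j,i}\ne0$, only if they form a couple. The reciprocity factor $b_{i,i}$ of Ref.~\cite{felix} can take only three values. It is $1$ outside couples, $1/(1-\bar p^2)$ in a couple whose attitudes have the same sign, and $1/(1+\bar p^2)$ in a couple whose attitudes have opposite signs.

As an example, take the path $1-2-3$ with zero payoffs, $\bar p=1/2$ and $h=(0,-20,5)$. In isolation, the pair $\{1,2\}$ has happiness $(8,-16)$ and the pair $\{2,3\}$ has happiness $(-14,12)$. The second has the larger score, and the equilibrium is $(7,-14,12)$. The largest individual intensity belongs to the wrong pair, so the score cannot be replaced by the larger of the two intensities.

The score also settles a simple case of partner choice, a topic that Ref.~\cite{felix} leaves for later work. Suppose that everybody may keep at most one of her acquaintances, and that each pair reaches its own equilibrium. Match people greedily, in decreasing order of score. If two acquaintances are not matched together, one of them, say $i$, belongs to a pair whose score is at least as high. Since $F_i$ is strictly increasing, her actual partner is at least as intense as the other would be. By Eq.~\eqref{linear}, she gains nothing by changing. Nobody prefers to be alone, so the matching is stable.

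\subsection{Convex costs and intermediate rules}

For $\alpha>1$ in Eq.~\eqref{power}, $K$ is the whole ball $\|p\|_1\le\bar p$, and the objective in $R(x;1)$ is strictly concave. Suppose that all $k$ neighbors have the same happiness, at least $\alpha/\bar p$. The first-order conditions then hold at $p=(\bar p/k,\dots,\bar p/k)$, so this attitude is strict. Its ratio in Eq.~\eqref{rho} is $(k-1)\bar p/(k-\bar p)$, which tends to $\bar p$. Therefore
\begin{equation}
\rho=\begin{cases}0&\alpha\le1\\ \bar p&\alpha>1 .\end{cases}
\end{equation}
The linear cost lies on the boundary between the two regimes. For every $\alpha>1$, however close to $1$, there are societies with long loops, and their worst-case mean number diverges as $\bar p\to1$.

Intermediate values also occur. Let an individual choose between egoism, a single-minded attitude at cost $1$, and weights $\pm\omega$ on each of two neighbors at cost $\kappa$. Assume $0<\omega\le\bar p/2$ and $0<\kappa<2\omega/\bar p$. The attitude $(\omega,\omega)$ is the only maximizer at $x=(1/\bar p,1/\bar p)$, so $\rho=\omega/(1-\omega)$. For $\omega=1/3$, every sweep at least halves the error, however close $\bar p$ is to $1$. For almost all statuses, the walk of care then closes at most one long loop on average.

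\subsection{Generalized social preferences}

Ref.~\cite{felix} also considers individuals who take one attitude towards all their neighbors. They have $p_{i,j}=\phi_i/k_i$, with $|\phi_i|\le\bar p$ and $q_i=|\phi_i|/\bar p$. Their response is
\begin{equation}
R_i(u)=\max\{\pi_i,\ \bar p\,|(\hat Au)_i|\},\qquad(\hat Au)_i=\frac1{k_i}\sum_{j\in\partial_i}u_j .
\label{generalized}
\end{equation}
This is not an impartial rule in our sense, and long loops can form. They are still special, because the product of the weights round a loop is the same in both directions. The usual passage from absolute value equations to complementarity problems~\cite{mangasarian} turns the symmetry of the network into a variational principle.

\begin{proposition}
\label{energy}
If everybody has generalized preferences, the equilibrium happiness is the solution of a strictly convex, piecewise quadratic minimization problem.
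\end{proposition}

\begin{proof}
The operator $\hat A$ is self-adjoint for $\langle x,x'\rangle=\sum_ik_ix_ix'_i$, with spectrum in $[-1,1]$. So $\hat C=(1+\bar p\hat A)(1-\bar p\hat A)^{-1}$ is self-adjoint and positive definite. Put $\xi=u-h-\bar p\hat Au$, which is an invertible affine change of variables, and
\[
\eta=u-h+\bar p\hat Au=\hat C(\xi+h)-h .
\]
Eq.~\eqref{fixed} says that $\min\{\xi_i,\eta_i,\xi_i+\eta_i-2\pi_i\}=0$ for all $i$. Writing $(\cdot)_+$ for the positive part, this is
\[
\min\{\xi_i,\ \eta_i-(2\pi_i-\xi_i)_+\}=0 .
\]
The vector $\eta-(2\pi-\xi)_+$ is the gradient, for this inner product, of the strictly convex function
\[
\tfrac12\langle\xi+h,\hat C(\xi+h)\rangle-\langle h,\xi\rangle+\tfrac12\langle(2\pi-\xi)_+,(2\pi-\xi)_+\rangle .
\]
The equations are therefore the optimality conditions for its minimum over $\xi\ge0$.
\end{proof}

Each of the two populations of Ref.~\cite{felix} thus has a simplifying structure. Selective individuals obey the pair principle, and generalized ones minimize a convex function. Together they can reproduce general turn-based games.

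\begin{proposition}
\label{mixed}
A mixed society simulates games exactly. For every game with discount factor
\[
\beta=\frac{2\bar p^3}{3-\bar p^2},
\]
chance positions allowed, there is a society with three selective individuals and one generalized individual per position, all with linear cost and zero payoff, in which $u_{d_t}=\sigma_t(5+v_t)$ in equilibrium. The statuses of the four individuals assigned to $t$ depend only on $r_t$, $\sigma_t$ and $\bar p$.
\end{proposition}

The proof is in Appendix~\ref{app:games}. As $\bar p$ ranges over $(0,1)$, so does $\beta$. Conversely, write the equations of a mixed society for the $2n$ numbers $\pm u_i$. They are the equations of a turn-based stochastic game of size $O(m)$, in which the maximizer moves at $+u_i$, the minimizer moves at $-u_i$, and egoism ends the play. So an algorithm for mixed societies that is near-linear uniformly in $\bar p$ would give one for all the games of Eq.~\eqref{game}, uniformly in $\beta$.

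\section{Conclusions}

On undirected networks with an impartial rule of care, the strength of feedback and its reach are governed by different quantities. The budget $\bar p$ sets how strongly two people can reinforce each other. The dispersion $\rho$ sets how much feedback can pass through larger groups. With the selective linear cost of Ref.~\cite{felix}, influence can travel far along chains of care, but for almost all statuses it comes back only within couples. The two-person theory then determines the equilibrium of any society.

These conclusions have limits. Mutual acquaintance is essential: on a one-way ring with positive statuses and zero payoffs, everybody cares for the next person, and the whole ring is a loop. The lower bounds concern the most favorable societies, so the jump of $\rho$ at $\alpha=1$ does not mean that a given society changes abruptly there. A sweep is a way of constructing the equilibrium, and we make no claim that gradual adjustment of attitudes reaches it. Nor have we studied which strategy profiles are equilibria of the underlying game.

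Two questions remain open. One is the exact worst-case decay rate in Proposition~\ref{loops}, which we have placed between $\rho^3$ and $\rho$. The other is whether a pair principle survives when the price of caring varies from edge to edge, but is the same in both directions.

\appendix

\section{Two facts on the response}
\label{app:facts}

We use Alexandrov's theorem: a finite convex function on $\mathbb R^k$ is differentiable, and has a second-order Taylor expansion, at almost every point~\cite[Chapter~6]{evans}. The function $R(\cdot\,;\pi)$ is convex, and every maximizer is a subgradient. At a point of differentiability, the maximizer is therefore unique and equal to the gradient.

If $x_1>\dots>x_k>0$, every maximizer satisfies $p_1\ge\dots\ge p_k\ge0$. Otherwise a sign change or an exchange of coordinates would increase $p\cdot x$ at the same cost.

\paragraph{Proof of Eq.~\eqref{sorted}.}
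Let $O$ be the closure of the set of strict attitudes with $p_1\ge\dots\ge p_k\ge0$. Its elements satisfy $\sum_{j\ge2}p_j\le\rho(1-p_1)$, by Eq.~\eqref{rho}. For $\pi>0$ and almost every $x$ with $x_1>\dots>x_k>0$, the maximizer is unique. It is strict, because it is also the unique maximizer in $R(x/\pi;1)$, and so it lies in $O$. Eq.~\eqref{sorted} holds at these points. Both sides are continuous in $(x,\pi)$, so it holds on the whole stated domain.

\paragraph{Proof of Eq.~\eqref{witness}.}
Choose a strict attitude whose ratio in Eq.~\eqref{rho} exceeds $\rho'$, and a point $x$ at which it is the only maximizer. The ratio is positive, so $k\ge2$. By compactness of $K$ and continuity of $q$, all maximizers at points near $x$ are close to this attitude, and their ratios also exceed $\rho'$. Among these points, choose $\lambda$ at which Alexandrov's theorem applies and whose coordinates have distinct non-zero absolute values. By impartiality, we may change signs and reorder so that $\lambda_1>\dots>\lambda_k>0$. The gradient $w$ at $\lambda$ has the required properties.

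\section{On the proofs of Propositions~\ref{universal} and~\ref{mixed}}
\label{app:games}

Both results follow from one construction. Consider an individual with $k\ge2$ neighbors and response $G:\mathbb R^k\to\mathbb R$. Let $w\ge0$ satisfy $\|w\|_1\le\bar p$ and $W=\sum_{j\ge2}w_j>0$. Let $\ell=(\ell_1,\dots,\ell_k)$ satisfy $\ell_j\ge1$ for all $j$ and $\ell_1\ge\ell_*+4$, where $\ell_*=\max_{j\ge2}\ell_j$. We call her a {\it mediator} with error $\delta$ if
\begin{equation}
|G(\sigma(\ell+z))-G(\ell)-w\cdot z|\le\delta\qquad\text{for }\sigma=\pm1,\ \|z\|_\infty\le1 .
\label{mediator}
\end{equation}
Define $\beta$ by Eq.~\eqref{beta}. Since $W\le1-\bar pw_1$, we have $\beta\le\bar p^2$. The definition also gives
\begin{equation}
\beta/\bar p=w_1\beta+\bar pW .
\label{identity}
\end{equation}
Take a game with discount factor $\beta$. If it has chance positions, assume that $k=3$ and $w_2=w_3$.

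\paragraph{The society.}
For each position $t$, create a mediator $c_t$ and individuals $d_t,a_{t,2},\dots,a_{t,k}$. The latter follow an impartial rule and have zero payoff, so their response is $\bar p$ times the largest intensity of a neighbor. The neighbors of $c_t$ are $d_t,a_{t,2},\dots,a_{t,k}$, in this order.

At a choice position, join every $a_{t,j}$ to $d_{t'}$ for every successor $t'$ of $t$. At a chance position with successors $t'$ and $t''$, join $a_{t,2}$ to $d_{t'}$ and $a_{t,3}$ to $d_{t''}$. Let $\mu_{t,j}$ be the largest value $v_{t'}$ among the $d_{t'}$ joined to $a_{t,j}$. In both cases
\begin{equation}
\sum_{j\ge2}w_j\mu_{t,j}=W\mu_t .
\label{average}
\end{equation}
Writing $\sigma=\sigma_t$, we assign statuses and define a trial happiness as follows:
\[
\begin{array}{c|c|c}
&\text{status}&\text{trial happiness}\\ \hline
a_{t,j}&\sigma\ell_j-\bar p\,\ell_1&\sigma(\ell_j+\sigma\bar p\,\mu_{t,j})\\
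c_t&\sigma(\ell_*+2)-G(\ell)-w_1r_t&\sigma(\ell_*+2+\beta\mu_t/\bar p)\\
d_t&\sigma(\ell_1+r_t)-\bar p\,(\ell_*+2)&\sigma(\ell_1+v_t)
\end{array}
\]
The statuses do not involve the unknown values of the game.

\paragraph{Verification.}
All the $v_t$, $\mu_t$ and $\mu_{t,j}$ lie in $[-1,1]$. The expressions in parentheses in the last column are therefore non-negative, and they are the trial intensities. These are at most $\ell_*+1$ for the individuals $a$, between $\ell_*+1$ and $\ell_*+3$ for the individuals $c$, and at least $\ell_*+3$ for the individuals $d$. We now evaluate status plus response at the trial vector.
\begin{itemize}
\item The largest intensity among the neighbors of $a_{t,j}$ is $\ell_1+\mu_{t,j}$. Her status plus her response is $\sigma\ell_j+\bar p\mu_{t,j}$, which is her trial happiness.
\item The largest intensity among the neighbors of $d_t$ is that of $c_t$. Her status plus her response is $\sigma(\ell_1+r_t)+\beta\mu_t$, which is her trial happiness by Eq.~\eqref{game}.
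\item The neighbors of $c_t$ have happiness $\sigma(\ell+z)$, with $z_1=v_t$ and $z_j=\sigma\bar p\mu_{t,j}$ for $j\ge2$. By Eqs.~\eqref{mediator} and~\eqref{average}, her status plus her response is within $\delta$ of
\[
\sigma(\ell_*+2)+w_1(v_t-r_t)+\sigma\bar pW\mu_t=\sigma\big[\ell_*+2+(w_1\beta+\bar pW)\mu_t\big].
\]
This is her trial happiness by Eq.~\eqref{identity}.
\end{itemize}
By Eq.~\eqref{residual}, the equilibrium happiness satisfies
\begin{equation}
|\sigma_tu_{d_t}-\ell_1-v_t|\le\frac{\delta}{1-\bar p}\qquad\text{for all }t .
\label{error}
\end{equation}

\paragraph{Proof of Proposition~\ref{universal}.}
Take $k$, $\lambda$ and $w$ from Eq.~\eqref{witness}. By Eq.~\eqref{cube}, $\beta>(\rho')^3$. Give the mediators a large payoff $\Pi$ and set $\ell=\Pi\lambda$, so that the conditions on $\ell$ hold. For $\|z\|_\infty\le1$,
\[
R(\sigma(\ell+z);\Pi)=\Pi\,R(\lambda+z/\Pi;1)=R(\ell;\Pi)+w\cdot z+O(1/\Pi).
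\]
So Eq.~\eqref{mediator} holds with $\delta=O(1/\Pi)$. A payoff $\Pi=O(1/\epsilon)$ makes the error in Eq.~\eqref{error} at most $\epsilon$, and all statuses are then $O(1/\epsilon)$. The constants depend only on the rule and on $\rho'$.\qed

\paragraph{Proof of Proposition~\ref{mixed}.}
A generalized individual with zero payoff and three neighbors has response $G(x)=\bar p\,|x_1+x_2+x_3|/3$. She is a mediator with $\ell=(5,1,1)$, $w_1=w_2=w_3=\bar p/3$ and $\delta=0$. Let all other individuals be selective. Eq.~\eqref{beta} gives $\beta=2\bar p^3/(3-\bar p^2)$, and Eq.~\eqref{error} gives $u_{d_t}=\sigma_t(5+v_t)$.\qed

\end{document}
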